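# Exactly Optimal Learning for Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits whose reward distributions are known to belong jointly to a given set. When this set is convex and rewards take finitely many values, the DUSA policy of Van Parys and Golrezaei nearly attains the Graves–Lai regret constant $C(P)$. It does so at interior, nondegenerate instances $P$ with a unique optimal arm, by solving $O(\log T)$ convex programs in $T$ rounds. We propose an anytime policy, GASA, that allows continuous and heavy-tailed rewards and solves at most $\log^* T$ optimization problems. For every semialgebraic structure on the means or parameters of the arms, convex or not, its regret is $(C(P)+o(1))\log T$ at every instance, including ties and boundary points. Some restriction is necessary: we construct a convex compact structure on which no policy attains $C(P)$ everywhere. Finally, for finite or parametric rewards and an arbitrary structure, we determine all simultaneously attainable logarithmic regret rates and show that GASA attains each of them.

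## 1. Introduction

A decision-maker who chooses repeatedly among arms with unknown rewards often knows how those rewards are related. Demand falls with price, and similar treatments have similar effects. Such knowledge makes learning cheaper, because pulling one arm says something about the others. Graves and Lai (1997) bounded the possible gain. Over $T$ rounds, every uniformly good policy has regret at least $(C(P)-o(1))\log T$, where $C(P)$ depends on the structure and on the true instance $P$.

Van Parys and Golrezaei (2020) turned this bound into a tractable policy, DUSA, for convex compact structures with finitely many reward values. Their main theorem bounds its logarithmic regret rate by $(1+\epsilon)C(P)+O(\epsilon)$, and its expected number of convex programs by $O(\log T)$. The theorem needs three conditions:

- (A1) The optimal arm is unique.
- (A2) Given the optimal arm's distribution, the largest mean that the structure allows a suboptimal arm never equals the optimal mean.
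- (A3) The instance is in the interior of the structure.

These conditions concern the unknown instance, and (A3) always fails for a linear bandit with fewer features than arms. *Can one policy attain $C(P)$ exactly at every instance, and when it cannot, which regret rates are attainable?*

**General structures and rewards.** We let the structure be an arbitrary set, and we allow bounded, parametric or heavy-tailed rewards. This addresses the question about infinite reward sets with which Van Parys and Golrezaei conclude.

**Mimicking a gauged lower bound.** Our policy, the GAuge-based Structure Algorithm (GASA), follows exploration rates obtained from a modified lower bound problem. It has two main ingredients.

i) **Gauges.** A policy must eventually rule out each alternative instance, but it need not rule out all of them at once. A gauge specifies the estimation accuracy at which each alternative starts to count.

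ii) **Robust plans.** Exploration rates are computed for a whole neighborhood of the current estimate, and evidence is combined across consecutive plans. We therefore need no continuous selection of rates, and plans are rarely recomputed.

**Exactly minimal regret.** In the setting of Van Parys and Golrezaei, GASA attains $C(P)$ exactly if *either* (A2) *or* (A3) holds, and it never needs (A1). For semialgebraic structures it needs none of the three.

**Limits of optimal learning.** For general convex structures, no policy can dispense with both (A2) and (A3). For finite or parametric rewards, every policy with logarithmic regret is matched or beaten at all instances by GASA with a suitable gauge.

## 2. Related Work

Without structure, optimal policies are known for parametric rewards (Lai and Robbins 1985), bounded rewards (Honda and Takemura 2010) and heavy-tailed rewards (Agrawal et al. 2021). With structure, Graves and Lai (1997) attain their bound on compact parameter spaces under regularity conditions. Combes et al. (2017) assume continuous optimal exploration rates. Degenne et al. (2020) treat one-parameter exponential families under an error-bound assumption resembling our inequality (9). Dong and Ma (2022) and Wagenmaker and Foster (2023) treat general interactive problems under conditions on likelihood ratios and on the size of the model class. The last four papers assume a unique optimal arm, and the last three use a benchmark that can exceed $C(P)$; see Remark 1. Degenne et al. and Wagenmaker and Foster also give finite-time guarantees, which we do not.

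The closest recent work is Ramdas (2026). For unstructured models, he shows that the lower bound is attainable everywhere if and only if a certain two-arm asymptotic e-process exists. His policy handles ties, and his tests need only be valid on an increasing cover of the alternatives. He also uses Baire's theorem to give a class on an infinite alphabet with no optimal policy. Our gauges play the role of his covers, and Theorem 2 uses the same category principle. Our work differs in three respects. First, our arms are coupled, so exploration does not reduce to pairwise comparisons. Second, we describe the attainable regret rates by explicit optimization problems. Third, our counterexample is convex, compact and finite-dimensional. He needs no compactness assumption, so neither paper contains the other.

Several other ideas are borrowed. The scheme of estimating, testing and falling back appears in Lattimore and Szepesvári (2017) and Dong and Ma (2022). With a known horizon it needs very few plans; see also Ren et al. (2024). Boone (2025) handles ties in Markov decision processes by sampling all optimal actions more than logarithmically often. Lattimore and Munos (2014) discuss ambiguous instances like the one in Section 5.1. Topological arguments about pointwise consistent tests go back to Cover (1973) and Dembo and Peres (1994). The construction in Lemma 6 comes from the gauge description of Baire class one functions by Lee et al. (2001).

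## 3. Structured Multi-armed Bandit Problems

**Setup.** Let $X$ be a finite set of arms. For distributions $M,M'$ on $\mathbb R$ with distribution functions $F,F'$, the Lévy distance $d(M,M')$ is the smallest $\epsilon\ge0$ such that
$$F(u-\epsilon)-\epsilon\le F'(u)\le F(u+\epsilon)+\epsilon\qquad\forall u\in\mathbb R.$$
It metrizes weak convergence. We write $\mu(M)$ for the mean and $I(M,M')$ for the Kullback–Leibler divergence. All reward distributions lie in a known family $\mathcal M$.

**Assumption 1.** *The family $\mathcal M$ is compact under $d$, and $\mu$ is finite and continuous on $\mathcal M$.*

This is our only standing assumption. It implies that
$$\omega(\epsilon):=\sup\{|\mu(M)-\mu(M')|: M,M'\in\mathcal M,\ d(M,M')\le\epsilon\}$$
tends to zero with $\epsilon$. The structure is an arbitrary known set $\mathcal P\subseteq\mathcal M^X$. Under the instance $P\in\mathcal P$, each pull of arm $x$ returns an independent reward with distribution $P(x)$. For $S\subseteq X$, we write $P(S)=(P(x))_{x\in S}$ and $d(P(S),Q(S))=\max_{x\in S}d(P(x),Q(x))$.

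**Regret.** Let $\mathrm{Rew}^\star(P)=\max_x\mu(P(x))$ and $\Delta(x,P)=\mathrm{Rew}^\star(P)-\mu(P(x))$. The *set* of optimal arms is $x^\star(P)$, and $\tilde X(P)$ is its complement. For nonempty $S$, put $\Delta(S,P)=\min_{x\in S}\Delta(x,P)$. If $N_T(x)$ counts the pulls of $x$ in the first $T$ rounds, the regret of a policy $\pi$ is
$$\mathrm{Reg}_\pi(T,P)=\sum_{x\in X}\Delta(x,P)\,\mathbb E_P[N_T(x)].$$
Policies may randomize and do not know $T$.

**Definition 1 (Uniformly Good Policies).** We call $\pi$ uniformly good if $\mathrm{Reg}_\pi(T,P)=o(T^\alpha)$ for each $P\in\mathcal P$ and each $\alpha>0$.

### 3.1. Examples of Structured Bandits

We call $\mathcal M$ *regular* if $I(M,\cdot):\mathcal M\to[0,\infty]$ is continuous for every $M\in\mathcal M$.

**Example 1 (Reward families).** Assumption 1 holds in each of the following cases.

1. *Finite rewards.* All distributions on a finite set $\mathfrak R$. This family is regular and convex.
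2. *Parametric rewards.* Gaussian, exponential or Poisson distributions with parameters in a compact subset of the open parameter domain. These families are regular.
3. *Nonparametric rewards.* All distributions on $[0,1]$, or all distributions with $\int|r|^{1+\gamma}dM\le B$ for given $\gamma,B>0$. These families are convex.

**Example 2 (Structures).** Given $\phi:\mathcal M\to\mathbb R^p$, write $\phi(Q)=(\phi(Q(x)))_{x\in X}$ and consider
$$\mathcal P=\{Q\in\mathcal M^X:\phi(Q)\in\Theta\},\qquad\Theta\subseteq\phi(\mathcal M)^X.\tag{1}$$

1. *Mean structures.* Here $\mathcal M$ is convex and $\phi=\mu$.
2. *Parametric structures.* Here $\mathcal M$ is regular, and $\phi$ is continuous and injective with first coordinate $\mu$. With finite rewards, every $\mathcal P$ has this form.

We call $\Theta$ *definable* if it is definable in an o-minimal expansion of the real field (van den Dries 1998). Semialgebraic sets are definable, and so are sets described by finitely many polynomials, exponentials and logarithms (Wilkie 1996). Linear, Lipschitz, convex, unimodal, sparse and low-rank constraints on the means are semialgebraic. With finite rewards, so are the dispersion bandits of Van Parys and Golrezaei.

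## 4. Regret Lower Bound

Let $P\in\mathcal P$ and $S=x^\star(P)$. The deceitful instances are
$$\mathrm{Deceit}(P)=\{Q\in\mathcal P: Q(S)=P(S),\ \Delta(S,Q)>0\}.$$
With $J(\eta,P,Q)=\sum_{x\in\tilde X(P)}\eta(x)I(P(x),Q(x))$, define
$$C(P)=\inf_{\eta>0}\Big\{\sum_{x\in\tilde X(P)}\eta(x)\Delta(x,P):\ J(\eta,P,Q)\ge1\quad\forall Q\in\mathrm{Deceit}(P)\Big\}.\tag{2}$$
Allowing $\eta\ge0$ gives the same infimum, so this is the constant used by Van Parys and Golrezaei.

**Proposition 1 (Regret Lower Bound).** *Every uniformly good policy satisfies $\liminf_T\mathrm{Reg}_\pi(T,P)/\log T\ge C(P)$ for all $P\in\mathcal P$.*

This is the bound of Graves and Lai (1997). Appendix E recalls the short proof in our setting. Below, $\log^*T$ is the number of times $\log_2$ must be applied to $T$ to reach a value of at most one.

**Theorem 1 (Main Result (Informal)).** *For every definable mean or parametric structure, one policy satisfies $\mathrm{Reg}_\pi(T,P)/\log T\to C(P)$ at all $P\in\mathcal P$ and solves at most $\log^*T$ optimization problems.*

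### 4.1. The Lower Bound Need Not Be Attainable

Convexity cannot replace definability in this statement.

**Theorem 2 (Unattainability Under Convexity).** *With two arms and $\mathfrak R=\{0,\frac12,1\}$, there is a convex compact $\mathcal P$ with nonempty interior that has the following property. For every uniformly good $\pi$, some $P\in\mathcal P$ with full support and a unique optimal arm satisfies*
$$C(P)=0\qquad\text{and}\qquad\limsup_{T\to\infty}\ \mathrm{Reg}_\pi(T,P)/\log T\ge1/4.$$

The proof is in Appendix E.

## 5. High-Level Ideas of Our Policy

### 5.1. Why Some Alternatives Should Wait

Consider an example of Van Parys and Golrezaei. There are two Bernoulli arms $a$ and $b$, and the mean of $a$ is known to be at most $3/5$. If $P$ has means $(1/2,3/5)$, then (A2) fails and $C(P)=0$. However, arm $a$ is optimal under each instance $Q_\gamma$ with means $(3/5,3/5-\gamma)$, $\gamma>0$. Ruling out all of these at once, with error probability $1/T$, takes order $\log T$ pulls of $a$.

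Definition 1 only requires each $Q_\gamma$ to be ruled out eventually. Pulls of $b$ cost nothing under $P$, and they rule out $Q_\gamma$ once the estimation error is well below $\gamma$. The policy should ignore $Q_\gamma$ until then.

### 5.2. The Gauged Regret Bound

**Definition 2 (Gauge).** A gauge assigns to each $Q\in\mathcal P$ and nonempty $S\subseteq X$ a number $\rho(Q,S)\ge0$ that is positive exactly when $\Delta(S,Q)>0$. The *canonical gauge* is $\rho_0(Q,S)=\exp(-1/\Delta(S,Q))$, read as zero when $\Delta(S,Q)=0$.

For $S=x^\star(P)$, the alternatives that count at accuracy $\delta>0$ are
$$\mathrm{Deceit}_\delta(P)=\{Q\in\mathcal P:\ d(P(S),Q(S))\le\delta\le\rho(Q,S)\}.$$
Let $I_\delta(M,M')=\inf\{I(M'',M'):d(M'',M)\le\delta\}$, where $M''$ ranges over all distributions on $\mathbb R$. Define $J_\delta$ as $J$ with $I_\delta$ in place of $I$, and set
$$\begin{aligned}C_{\rho,\delta}(P)&=\inf_{\eta>0}\Big\{\sum_{x\in\tilde X(P)}\eta(x)\Delta(x,P):\ J_\delta(\eta,P,Q)\ge1\quad\forall Q\in\mathrm{Deceit}_\delta(P)\Big\},\\ C_\rho(P)&=\limsup_{\delta\downarrow0}C_{\rho,\delta}(P).\end{aligned}\tag{3}$$
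Our policy will achieve the rate $C_\rho$. To compare this rate with $C$, let
$$\mathrm{Rew}_{\max}(x,P)=\sup\{\mu(Q(x)):Q\in\mathcal P,\ Q(S)=P(S)\}.$$

**Proposition 2 (Exactness of the Gauged Bound).** *We always have $C_\rho(P)<\infty$. The canonical gauge satisfies $C_{\rho_0}(P)\le C(P)$ in each of these cases:*

- *(a) $\mathcal P$ is convex and compact, and $\mathrm{Rew}_{\max}(x,P)\ne\mathrm{Rew}^\star(P)$ for all $x\in\tilde X(P)$.*
- *(b) Rewards are finite, $\mathcal P$ is convex, and $P$ is in its relative interior.*
- *(c) Rewards are finite, $\mathcal P$ is compact and semialgebraic, and $P\in\mathcal P$ is arbitrary.*

*For a mean or parametric structure (1), some gauge satisfies $C_\rho\le C$ on all of $\mathcal P$ in each of these cases:*

- *(d) $\Theta$ is definable.*
- *(e) $\phi=\mu$, and $\Theta$ is convex and compact.*

The proof is in Appendix D. Case (a) is condition (A2), and case (b) includes (A3). By case (e), Theorem 2 has no analogue with two reward values.

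## 6. Gauge-based Structure Algorithm (GASA)

Let $a_1=2$ and $a_{k+1}=2^{a_k}$. Put $\epsilon_k=1/a_k$ and $m_k=a_k^4$, and let $L_1=0$ and $L_k=a_k^5$ for $k\ge2$. Phase $k$ consists of a planning step followed by the stages $\ell=L_k+1,\dots,L_{k+1}$.

We fix a dense sequence in $\mathcal M$. The *estimate* from $n$ rewards is the first member of this sequence whose distance to the empirical distribution is within $1/n$ of the minimum over $\mathcal M$. With finite rewards, the empirical distribution itself may be used.

**Algorithm 1 (GASA).** The input is a gauge $\rho$. For $k=1,2,\dots$:

- **Planning.** Pull every arm $m_k$ times, and let $P_k\in\mathcal M^X$ be the estimates from these pulls. Set $S_k=\{x:\Delta(x,P_k)\le2\omega(\epsilon_k)\}$. Let $\eta_k$ be a feasible $\epsilon_k$-suboptimal solution, chosen by any fixed rule, of
$$\begin{array}{rl}\min_\eta&\sum_{x\notin S_k}\eta(x)\Delta(x,P_k)\\ \text{s.t.}&\epsilon_k\le\eta(x)\le a_k^2\quad\forall x\in X,\\ &\sum_{x\in X}\eta(x)I_{2\epsilon_k}(P_k(x),Q(x))\ge1\quad\forall Q\in\mathcal P\text{ with }\rho(Q,S_k)\ge4\epsilon_k.\end{array}\tag{4}$$
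If the problem is infeasible, reset $S_k=X$ and take $\eta_k\equiv\epsilon_k$.
- For $\ell=L_k+1,\dots,L_{k+1}$:
  - **Exploration.** Bring the number of exploration pulls of each arm $x$ in this phase up to
$$n_\ell(x)=m_k+\lceil(1+\epsilon_k)\eta_k(x)(\ell-L_k)\rceil.$$
  - **Test.** Set $W_\ell=S_k$ if, for every $x$, the empirical distribution of these $n_\ell(x)$ rewards is within distance $2\epsilon_k$ of $P_k(x)$. Otherwise set $W_\ell=X$.
  - **Selection.** Form the shortlist $Y_\ell=W_\ell\cup W_{L_k}$ if $\ell\le L_k^2$, and $Y_\ell=W_\ell$ otherwise. Pull each arm of $Y_\ell$ another $\ell^2$ times. Let $y_\ell\in Y_\ell$ be an arm whose estimate from these pulls has the largest mean.
  - **Exploitation.** Pull $y_\ell$ for $\lceil e^\ell\rceil$ rounds.

**Planning and testing.** The arms in $S_k$ appear to be optimal, so (4) treats their pulls as free. Its constraints hold throughout a ball around $P_k$. The test only checks that the data stay in this ball, which requires no optimization.

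**Changing plans.** Consecutive plans can differ greatly when (2) has several solutions. A new plan therefore pays only for the increment $\ell-L_k$. Until $L_k$ becomes negligible relative to $\ell$, the missing evidence comes from the last test of the previous phase.

**Dual formulation.** As with DUSA, convex structures lead to finite convex programs. Take finite rewards, a convex compact $\mathcal P$ and the canonical gauge. If $4\epsilon_k\ge1$, problem (4) has only box constraints. Otherwise, for $y\notin S_k$, let $\mathcal Z_y$ be the convex compact set of pairs $(M,Q)\in\mathcal M^X\times\mathcal P$ with
$$d(M(x),P_k(x))\le2\epsilon_k\ \ \forall x\in X,\qquad\mu(Q(y))-\mu(Q(x))\ge\frac1{\log(1/(4\epsilon_k))}\ \ \forall x\in S_k.$$

**Proposition 3 (Dual Formulation of the Planning Problem).** *In this setting, replace the last constraints of (4) by the following convex constraints, with variables $u_y,v_y\in\mathbb R^{\mathfrak R\times X}$ for each nonempty $\mathcal Z_y$:*
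$$\eta(x)e^{u_y(r,x)/\eta(x)}\le\eta(x)+v_y(r,x)\ \ \forall r,x,\qquad\min_{(M,Q)\in\mathcal Z_y}\langle u_y,M\rangle-\langle v_y,Q\rangle\ge1.\tag{5}$$
*Every $\eta$ feasible for the new problem is feasible for (4). Every $\eta$ that satisfies (4) with right-hand side $1+\epsilon_k$ in place of $1$ is feasible for the new problem.*

The proof is in Appendix F. The second constraint in (5) is a dual cone constraint, and it is polyhedral when $\mathcal P$ is. Our analysis uses only the two inclusions in the proposition, so GASA may solve either problem. We can now state the main result.

**Theorem 3 (Regret Bound of GASA).** *For any $\mathcal P\subseteq\mathcal M^X$ and any gauge $\rho$, GASA satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_\pi(T,P)}{\log T}\le C_\rho(P)\qquad\forall P\in\mathcal P.\tag{6}$$
*It solves at most $\log^*T$ planning problems in the first $T\ge2$ rounds. In each of the cases (a)–(e) of Proposition 2, with the gauge given there,*
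$$\lim_{T\to\infty}\frac{\mathrm{Reg}_\pi(T,P)}{\log T}=C(P).$$

The proof is in Appendix B. The next result, proved in Appendix E, shows that for regular families no other policy improves on the bounds (6).

**Theorem 4 (Attainable Regret Rates).** *Let $\mathcal M$ be regular, let $\mathcal P\subseteq\mathcal M^X$ be arbitrary, and let $c:\mathcal P\to[0,\infty)$. Some policy satisfies $\limsup_T\mathrm{Reg}_\pi(T,P)/\log T\le c(P)$ for all $P\in\mathcal P$ if and only if $C_\rho\le c$ on $\mathcal P$ for some gauge $\rho$.*

In particular, the Graves–Lai bound is then attainable everywhere exactly when $C=C_\rho$ for some gauge.

**Remark 1 (Other Benchmarks).** Degenne et al. (2020), Dong and Ma (2022) and Wagenmaker and Foster (2023) use a variant of (2). It gives the optimal arm an arbitrary finite rate and has a constraint for every $Q$ with a different optimal arm. For finite $\mathcal P$, the variant equals $C(P)$. In the example of Section 5.1, letting $\gamma\to0$ shows that it is at least $0.1/I(\mathrm{Ber}(1/2),\mathrm{Ber}(3/5))\approx4.9$, whereas GASA has regret $o(\log T)$. For infinite $\mathcal P$, the variant therefore need not be a lower bound under Definition 1.

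## 7. Concluding Remarks

GASA attains the Graves–Lai constant at every instance of a definable structure. For regular reward families, its gauges account for all attainable logarithmic rates, including on structures where that constant is out of reach.

Our guarantees are asymptotic, and the schedule of Algorithm 1 is not meant for practical horizons. Problem (4) need not be tractable outside the setting of Proposition 3. Unlike DUSA, GASA does not keep its regret bounded when there are no deceitful instances. We leave open whether Theorem 4 extends to families that are not regular.

## Appendix A. Information Distance and Concentration Bounds

In the appendices, $S=x^\star(P)$ whenever an instance $P$ is fixed. We assume $S\ne X$, since otherwise the regret, $C(P)$ and $C_\rho(P)$ are all zero. The smallest and largest positive gaps of $P$ are $\Delta_{\min}$ and $\Delta_{\max}$.

**Lemma 1 (Properties of the Information Distance).**

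1. *$2d(M,M')^2\le2\,\mathrm{TV}(M,M')^2\le I(M,M')$, where $\mathrm{TV}$ is the total variation distance.*
2. *If $\delta_n\to0$ and $M_n\to M'$, then $\liminf_nI_{\delta_n}(M,M_n)\ge I(M,M')$.*
3. *$I(M,(1-\lambda)M'+\lambda M'')\le I(M,M')-\log(1-\lambda)$ for $\lambda\in[0,1)$.*
4. *For any policy, any $P,Q\in\mathcal M^X$ and any event $E$ determined by the first $T$ rounds,*
$$\sum_x\mathbb E_P[N_T(x)]\,I(P(x),Q(x))\ge\mathbb P_P[E]\log\frac1{\mathbb P_Q[E]}-\log2.$$

*Proof.* Part 1 is Pinsker's inequality together with $d\le\mathrm{TV}$. For part 2, apply the joint weak lower semicontinuity of $I$ (Posner 1975) to near-minimizers in the definition of $I_{\delta_n}$. Part 3 holds because the mixture dominates $(1-\lambda)M'$. Part 4 is the standard change-of-measure inequality (Garivier et al. 2019). ∎

**Lemma 2 (Concentration Bounds).** *Let $M_n$ be the empirical distribution and $\hat M_n$ the estimate from $n$ independent draws from $M\in\mathcal M$.*

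1. *$\mathbb P[d(M_n,M)>\epsilon]\le2e^{-2n\epsilon^2}$.*
2. *$\mathbb P[d(\hat M_n,M)>\epsilon]\le2e^{-n\epsilon^2/8}$ if $\epsilon\ge2/n$.*
3. *$\mathbb P[d(M_n,M')\le\delta]\le e^{-nI_\delta(M',M)}$ for every distribution $M'$.*

*Proof.* Part 1 follows from Massart (1990), since $d$ is at most the Kolmogorov distance. Part 2 follows from part 1 and $d(\hat M_n,M)\le2d(M_n,M)+1/n$.

Part 3 is due to Csiszár (1984), whose argument we recall. Suppose the event $E$ in question has positive probability, and let $\nu$ be the conditional law of the sample given $E$. Each marginal of $\nu$ equals $\bar M=\mathbb E[M_n\mid E]$. The inequalities defining $d$ are preserved by averaging, so $d(\bar M,M')\le\delta$. Superadditivity of $I$ relative to a product measure gives
$$-\log\mathbb P[E]=I(\nu,M^{\otimes n})\ge nI(\bar M,M)\ge nI_\delta(M',M).\qquad∎$$

## Appendix B. Proof of Theorem 3: Regret Bound of GASA

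### B.1. Regret Decomposition

Fix $P\in\mathcal P$. Constants may depend on $P$, the model and the gauge, but not on $T$.

We draw rewards in advance in independent streams. Each arm has one stream for each planning step, one for the exploration pulls of each phase, one for each selection step, and one for exploitation. Then $W_\ell$ depends only on the planning and exploration streams of its own phase. Tests from different phases are therefore independent. Estimates take countably many values, so the policy is measurable for any $\mathcal P$ and $\rho$.

Stage $\ell$ lasts at least $e^\ell$ rounds. Hence only stages $\ell\le\ell_T:=\lceil\log T\rceil$, and phases with $L_k<\ell_T$, begin by round $T\ge2$. Such a phase has $a_k\le T$, so $k=\log^*a_k\le\log^*T$. This proves the bound on the number of planning problems.

We bound the regret of exploitation pulls first, and then that of all other pulls. The two lemmas used below are proved in Appendix C.

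### B.2. Exploitation

**Lemma 3 (Reliability of the Shortlist).** *For all large $\ell$,*
$$\mathbb P[Y_\ell\cap S=\emptyset]\le\exp(-\ell-\ell^{4/5}+2\sqrt\ell).$$

Take $\ell$ so large that $2\omega(\ell^{-1/4})<\Delta_{\min}$. If $Y_\ell$ meets $S$ and all selection estimates are within $\ell^{-1/4}$ of the truth, then $y_\ell\in S$. By Lemmas 2(2) and 3, the expected exploitation regret of a large stage $\ell$ is at most
$$\Delta_{\max}\lceil e^\ell\rceil\Big(e^{-\ell-\ell^{4/5}+2\sqrt\ell}+2|X|e^{-\ell^{3/2}/8}\Big).$$
This is summable in $\ell$, so exploitation contributes $O(1)$.

### B.3. Planning, Exploration and Selection

Let $\mathcal G_k$ be the event that, for every arm $x$, the estimate $P_k(x)$ and all empirical distributions of $x$ tested in phase $k$ are within $\epsilon_k$ of $P(x)$. Given the planning pulls, the sample sizes $n_\ell(x)\ge m_k$ are fixed. Since $m_k\epsilon_k^2=a_k^2$, Lemma 2 and a union bound give
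$$\mathbb P[\neg\mathcal G_k]\le4|X|L_{k+1}e^{-a_k^2/8}.\tag{7}$$

**Lemma 4 (Cost of an Accurate Plan).** *There are $k_0$ and deterministic numbers $c_k\ge0$ with $\limsup_kc_k\le C_\rho(P)$ such that the following holds. If $k\ge k_0$ and $\mathcal G_k$ occurs, then $W_\ell=S$ throughout phase $k$ and $\sum_x\eta_k(x)\Delta(x,P)\le c_k$.*

Call phase $k$ *good* if $k\ge k_0$ and $\mathcal G_k$ occurs, and *bad* otherwise.

**Regret charged to bad phases.** To a bad phase $k$ we charge its planning, exploration and selection pulls. We also charge the selection pulls of the stages $\ell\le L_{k+1}^2$ in phase $k+1$. For each arm, these number at most
$$2m_k+1+2a_k^2L_{k+1}+L_{k+1}^3+L_{k+1}^6\le2L_{k+1}^6.$$
By (7), their total expected regret is $O\big(1+\sum_k2^{35a_k}e^{-a_k^2/8}\big)=O(1)$.

**Regret of good phases.** Each uncharged selection step has $Y_\ell=S$ and causes no regret. Let $k(\ell)$ be the phase containing stage $\ell$. Up to round $T$, planning and exploration in good phases cost at most
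$$|X|\Delta_{\max}\sum_{k\le k(\ell_T)}(2m_k+1)+\sum_{\ell\le\ell_T}(1+\epsilon_{k(\ell)})c_{k(\ell)}.$$
The first term is $O(\ell_T^{4/5})$, because $m_k=L_k^{4/5}$ for $k\ge2$ and $m_k$ grows at least geometrically. The second is at most $(C_\rho(P)+o(1))\ell_T$ by Lemma 4. This proves (6).

Since $C_\rho$ is finite, GASA is uniformly good. The last claim of the theorem now follows from Propositions 1 and 2. ∎

## Appendix C. Proof of Statements in Appendix B

### C.1. Proof of Lemma 3

There are finitely many nonempty sets $S'$ disjoint from $S$, and $\rho(P,S')>0$ for each. For large $k$, all of them satisfy $\rho(P,S')\ge4\epsilon_k$.

Condition on the planning pulls of such a phase. The event $W_\ell\cap S=\emptyset$ requires that $S_k\cap S=\emptyset$ and that the test passes. If $S_k\cap S=\emptyset$, then $\eta_k$ satisfies the constraint of (4) for $Q=P$. Lemma 2(3) and independence across arms bound the probability of passing by $\exp(-\sum_xn_\ell(x)I_{2\epsilon_k}(P_k(x),P(x)))$. Hence
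$$\mathbb P[W_\ell\cap S=\emptyset]\le e^{-(1+\epsilon_k)(\ell-L_k)}.\tag{8}$$

If $\ell>L_k^2$, then $Y_\ell=W_\ell$ and $L_k\le\sqrt\ell$. If $\ell\le L_k^2$, we multiply (8) by the same bound for stage $L_k$, which belongs to the independent phase $k-1$. The product is at most $e^{-(1+\epsilon_k)(\ell-L_{k-1})}$, and $L_{k-1}\le\sqrt{L_k}\le\sqrt\ell$. In both cases,
$$\mathbb P[Y_\ell\cap S=\emptyset]\le e^{-(1+\epsilon_k)(\ell-\sqrt\ell)}.$$
The lemma follows from $\ell^{-1/5}\le\epsilon_k\le1$. ∎

### C.2. Proof of Lemma 4

On $\mathcal G_k$, we have $|\Delta(x,P_k)-\Delta(x,P)|\le2\omega(\epsilon_k)$ for all $x$. Take $k$ so large that $\beta_k:=2\omega(\epsilon_k)/\Delta_{\min}<1/2$. Problem (4) is then posed with $S_k=S$.

Let $\eta$ be feasible and $\epsilon_k$-suboptimal for $C_{\rho,4\epsilon_k}(P)$. Its coordinates are bounded uniformly over large $k$, because $C_\rho(P)<\infty$. Define
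$$\eta'(x)=(1+\epsilon_k)\eta(x)+\epsilon_k\quad(x\notin S),\qquad\eta'(x)=a_k^2\quad(x\in S).$$
For large $k$, this vector satisfies the box constraints. Any distribution within $2\epsilon_k$ of $P_k(x)$ is within $3\epsilon_k$ of $P(x)$. Now consider $Q\in\mathcal P$ with $\rho(Q,S)\ge4\epsilon_k$.

- If $d(P(S),Q(S))\le4\epsilon_k$, then $Q\in\mathrm{Deceit}_{4\epsilon_k}(P)$. The left side of its constraint is at least $J_{4\epsilon_k}(\eta',P,Q)\ge1+\epsilon_k$.
- Otherwise, $d(P(x),Q(x))>4\epsilon_k$ for some $x\in S$. Lemma 1(1) gives $I_{2\epsilon_k}(P_k(x),Q(x))\ge2\epsilon_k^2$, so the left side is at least $2$.

Thus $\eta'$ satisfies (4) with right-hand side $1+\epsilon_k$, and $S_k$ is not reset. On $\mathcal G_k$, every test passes by the triangle inequality, so $W_\ell=S$.

For $x\notin S$, the ratio $\Delta(x,P_k)/\Delta(x,P)$ lies in $[1-\beta_k,1+\beta_k]$. Comparing $\eta_k$ with $\eta'$ therefore gives
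$$\sum_x\eta_k(x)\Delta(x,P)\le c_k:=\frac{(1+\beta_k)\big[(1+\epsilon_k)(C_{\rho,4\epsilon_k}(P)+\epsilon_k)+\epsilon_k|X|\Delta_{\max}\big]+\epsilon_k}{1-\beta_k}.$$
Since $\beta_k,\epsilon_k\to0$, we have $\limsup_kc_k\le C_\rho(P)$. For $k<k_0$, set $c_k=0$. ∎

## Appendix D. Proof of Proposition 2

### D.1. Limit Alternatives and Finiteness

An *approaching sequence* at $P$ is a sequence $Q_n\in\mathrm{Deceit}_{\delta_n}(P)$, with $\delta_n\to0$, that converges in $\mathcal M^X$. We call its limit $Q$ a *limit alternative*. Since $\Delta(S,Q_n)>0$, along a subsequence one arm $y\notin S$ is strictly better under $Q_n$ than every arm of $S$. Consequently,
$$Q(S)=P(S)\qquad\text{and}\qquad\mu(Q(y))\ge\mathrm{Rew}^\star(P).$$

**Lemma 5 (Limit Alternatives Suffice).** *If $\eta>0$ and $J(\eta,P,Q)\ge1$ for every limit alternative $Q$, then $C_\rho(P)\le\sum_{x\notin S}\eta(x)\Delta(x,P)$.*

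*Proof.* Fix $\gamma>0$. Suppose that $(1+\gamma)\eta$ is infeasible in (3) along some sequence $\delta_n\to0$. Compactness gives an approaching sequence with $(1+\gamma)J_{\delta_n}(\eta,P,Q_n)<1$. By Lemma 1(2), its limit has $J(\eta,P,Q)\le1/(1+\gamma)$, a contradiction. So $(1+\gamma)\eta$ is feasible for all small $\delta$. Let $\gamma\to0$. ∎

Choose $\kappa>0$ with $\omega(\kappa)<\Delta_{\min}$. Every limit alternative has $d(P(y),Q(y))>\kappa$, and hence $I(P(y),Q(y))\ge2\kappa^2$. Lemma 5 with $\eta\equiv1/(2\kappa^2)$ shows that $C_\rho(P)<\infty$.

For the remaining claims, fix $\eta>0$ feasible in (2) and an approaching sequence $Q_n\to Q$. By Lemma 5, it suffices to find $Q'_n\in\mathrm{Deceit}(P)$ with
$$\limsup_nJ(\eta,P,Q'_n)\le J(\eta,P,Q).$$

### D.2. The Canonical Gauge

**Case (a).** Here $Q\in\mathcal P$, so $\mathrm{Rew}_{\max}(y,P)\ge\mathrm{Rew}^\star(P)$. By hypothesis the inequality is strict. Take $\bar Q\in\mathcal P$ with $\bar Q(S)=P(S)$ and $\mu(\bar Q(y))>\mathrm{Rew}^\star(P)$. Then $Q'_n=(1-1/n)Q+\bar Q/n$ is deceitful, and Lemma 1(3) gives the required inequality.

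**Cases (b) and (c).** View $\mathcal P$ as a subset of $\mathbb R^{\mathfrak R\times X}$ with the Euclidean norm, and let $\mathcal F=\{R\in\mathcal P:R(S)=P(S)\}$. We claim that there are $c,\alpha>0$, depending on $P$, with
$$\mathrm{dist}(R,\mathcal F)\le c\,\|R(S)-P(S)\|^\alpha\qquad\forall R\in\mathcal P.\tag{9}$$

In case (c), this follows from the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7). That result says that continuous semialgebraic functions $f,g$ on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$, satisfy $|g|^N\le c'|f|$ for some positive $N$ and $c'$.

In case (b), let $U$ be the linear span of $\mathcal P-P$. Choose $\sigma>0$ such that $P+w\in\mathcal P$ whenever $w\in U$ and $\|w\|\le\sigma$. The map $w\mapsto w(S)$ on $U$ has a linear right inverse on its image. This gives $w\in U$ with $w(S)=R(S)-P(S)$ and $\|w\|=O(\|R(S)-P(S)\|)$. If $w=0$, then $R\in\mathcal F$. Otherwise put $t=\|w\|/\sigma$. The convex combination $(R+t(P-w/t))/(1+t)$ lies in $\mathcal F$ and is within $O(\|w\|)$ of $R$. Thus (9) holds with $\alpha=1$.

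Once $\delta_n$ is below the smallest spacing in $\mathfrak R$, the definition of $d$ gives $\|Q_n(S)-P(S)\|=O(\delta_n)$. By (9), there are $Q'_n\in\mathcal F$ with $\|Q'_n-Q_n\|=O(\delta_n^\alpha)$. The function $\Delta(S,\cdot)$ is Lipschitz and $\delta_n\le\rho_0(Q_n,S)$, so for large $n$,
$$\Delta(S,Q'_n)\ge\frac1{\log(1/\delta_n)}-O(\delta_n^\alpha)>0.$$
Hence $Q'_n$ is deceitful. As $Q'_n\to Q$, regularity gives $J(\eta,P,Q'_n)\to J(\eta,P,Q)$.

### D.3. Gauges Adapted to the Structure

**Lemma 6 (Gauge of a Partition).** *For each nonempty $S\subseteq X$, fix a finite partition of $(\mathbb R^p)^S$ into definable sets. There is a gauge with the following property. For every $P\in\mathcal P$, with $S=x^\star(P)$, and every approaching sequence at $P$, the points $\phi(Q_n(S))$ eventually lie in the same piece as $\phi(P(S))$.*

*Proof.* A definable set is a finite union of cells, which are locally closed (van den Dries 1998, Chapter 3). It is therefore a countable union of closed sets. Taking preimages under $\phi$ gives a closed cover $Z_1,Z_2,\dots$ of $\mathcal M^S$, each member of which is mapped into one piece.

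Let $j(Q)$ be the first $j$ with $Q(S)\in Z_j$. When $\Delta(S,Q)>0$, define
$$\rho(Q,S)=\tfrac12\,d\Big(Q(S),\bigcup_{i<j(Q)}Z_i\Big)>0,$$
where the distance to the empty set is one. Otherwise set $\rho(Q,S)=0$.

Along an approaching sequence, $d(P(S),Q_n(S))\le\rho(Q_n,S)$ forces $j(P)\ge j(Q_n)$. Moreover, $Q_n(S)$ converges to $P(S)$, which lies outside the closed set $\bigcup_{i<j(P)}Z_i$. So eventually $j(Q_n)\ge j(P)$ as well. ∎

Let $A$ be the set of $\theta\in\Theta$ under which some arm has a larger mean than every arm of $S$. In cases (d) and (e), we first find $\theta_n\in A$ with
$$\theta_n(S)=\phi(P(S))\qquad\text{and}\qquad\theta_n\to\phi(Q).\tag{10}$$

**Case (d).** Let $\mathrm{pr}:(\mathbb R^p)^X\to(\mathbb R^p)^S$ be the projection. We apply Hardt's triviality theorem (Hardt 1980; van den Dries 1998, Chapter 9) to the definable set $A$. It gives a finite definable partition of $(\mathbb R^p)^S$ with the following property. For each piece $B$, there are definable sets $F'\subseteq F$ and a homeomorphism $h:B\times F\to\mathrm{pr}^{-1}(B)$ with
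$$\mathrm{pr}(h(b,z))=b,\qquad h(B\times F')=A\cap\mathrm{pr}^{-1}(B).$$
Use the gauge of Lemma 6 for these partitions, and let $B$ be the piece containing $b=\phi(P(S))$. Write $\phi(Q)=h(b,z)$. For large $n$, we have $\phi(Q_n)=h(b_n,z_n)$ with $z_n\in F'$, and $z_n\to z$. Then $\theta_n=h(b,z_n)$ lies in $A$ and satisfies (10).

**Case (e).** For each $x'\notin S$, the set
$$H_{x'}=\{u\in\mathbb R:\ \exists\theta\in\Theta\text{ with }\theta(x)=u\ \forall x\in S\text{ and }\theta(x')>u\}$$
is an interval, by convexity. The endpoints of these intervals cut the diagonal of $\mathbb R^S$ into finitely many points and open intervals. Add the complement of the diagonal as a further piece, and use the gauge of Lemma 6.

For large $n$, the arms of $S$ then have a common mean $u_n$ under $Q_n$, lying in the same piece as $u=\mathrm{Rew}^\star(P)$. For the arm $y$ of Section D.1, we have $u_n\in H_y$ infinitely often, and so $u\in H_y$. Let $\bar\theta$ witness this membership. Since $\Theta$ is closed, $\phi(Q)\in\Theta$. Then $\theta_n=(1-1/n)\phi(Q)+\bar\theta/n$ lies in $A$ and satisfies (10).

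**From parameters to distributions.** Set $Q'_n(S)=P(S)$, and consider $x\notin S$.

- For a parametric structure, let $Q'_n(x)=\phi^{-1}(\theta_n(x))$. The inverse is continuous because $\mathcal M$ is compact. Thus $Q'_n(x)\to Q(x)$, and regularity applies.
- For a mean structure, mix $Q(x)$ with a member of $\mathcal M$ of largest or smallest mean so as to obtain the mean $\theta_n(x)$. The mixing weight tends to zero, and Lemma 1(3) applies.

In both cases $\phi(Q'_n)=\theta_n$, so $Q'_n\in\mathrm{Deceit}(P)$, and $\limsup_nJ(\eta,P,Q'_n)\le J(\eta,P,Q)$. ∎

## Appendix E. Lower Bound Results

Let $E_T$ be the event that at least half of the first $T$ pulls are of arms in $S$.

### E.1. Proof of Proposition 1

Suppose the liminf is finite. Take a sequence of horizons attaining it along which $\mathbb E_P[N_T(x)]/\log T\to\eta(x)$ for all $x\notin S$. Let $Q\in\mathrm{Deceit}(P)$. Markov's inequality gives $\mathbb P_P[E_T]\to1$ and $\mathbb P_Q[E_T]\le T^{-1+o(1)}$.

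If all $I(P(x),Q(x))$ are finite, Lemma 1(4) yields $J(\eta,P,Q)\ge1$. Otherwise $J(\eta+\gamma,P,Q)=\infty$ for every $\gamma>0$. Hence $\eta+\gamma$ is feasible in (2). Let $\gamma\to0$. ∎

### E.2. Proof of Theorem 2

**The structure.** Let $D$ be the closed Euclidean disc of radius $1/10$ around the uniform distribution, in the simplex on $\{0,\frac12,1\}$. Its members have full support and means in $(0.4,0.6)$. Let $p_1,p_2,\dots$ be dense in its boundary circle $\Gamma$. The set
$$(D\times\{0\})\cup\{(p_n,1/n):n\ge1\}$$
is compact, and so is its convex hull $G$. With arms $a$ and $b$, define
$$\mathcal P=\{Q\in\mathcal M^X:\ \exists h\text{ with }(Q(a),h)\in G\text{ and }\mu(Q(b))\le\mu(Q(a))+h\}.$$
This set is convex and compact. Its interior is nonempty, since it contains every $Q$ with $Q(a)\in D$ and $\mu(Q(b))\le0.4$.

**The lower bound on the circle.** Let $q=(0.8,0.1,0.1)$, which has mean $0.15$. For $p\in\Gamma$, let $P_p=(p,q)$. Arm $a$ is uniquely optimal, and $\Delta(b,P_p)\ge1/4$.

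Suppose $p$ is none of the $p_n$. Since $p$ is an extreme point of $D$, the condition $(p,h)\in G$ forces $h=0$. There are then no deceitful instances, and $C(P_p)=0$.

Suppose $p=p_n$. Mix $q$ with the point mass at $1$ to obtain $q'$ with mean in $(\mu(p_n),\mu(p_n)+1/n]$. A weight of at most $3/5$ suffices. The instance $(p_n,q')$ is deceitful, and $I(q,q')\le\log(5/2)<1$ by Lemma 1(3). Hence $C(P_{p_n})\ge1/4$.

**The category argument.** Let $\pi$ be uniformly good. For rational $c<1/4$ and integers $N\ge2$, put
$$F_{c,N}=\{p\in\Gamma:\mathrm{Reg}_\pi(T,P_p)\le c\log T\ \ \forall T\ge N\}.$$
This set is closed, because the regret at a fixed horizon is a polynomial in $p$. By Proposition 1 it contains no $p_n$, so it is nowhere dense in $\Gamma$. By Baire's theorem, some $p\in\Gamma$ lies in no $F_{c,N}$ and differs from every $p_n$. The instance $P_p$ has the stated properties. ∎

### E.3. Proof of Theorem 4

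Sufficiency is Theorem 3. For necessity, let $\pi$ achieve the rates $c$.

**Construction of the gauge.** Put
$$\kappa(\delta)=\sup\{\mathrm{TV}(M,M'):M,M'\in\mathcal M,\ d(M,M')\le\delta\}.$$
By regularity and Lemma 1(1), weak convergence in $\mathcal M$ implies convergence in total variation. Compactness then gives $\kappa(\delta)\to0$ as $\delta\to0$. Thus $T(\delta)=\lfloor(\kappa(\delta)+\delta)^{-1/2}\rfloor$ tends to infinity.

Under each $Q\in\mathcal P$, the expected number of suboptimal pulls is $O(\log T)$. We can therefore choose $\bar\rho(Q)>0$ such that, for every $\delta\le\bar\rho(Q)$, the horizon $T(\delta)$ is at least two and this expected number at $T(\delta)$ is at most $\log^2T(\delta)$. For nonempty $S'\subseteq X$, let $\rho(Q,S')=\bar\rho(Q)$ if $\Delta(S',Q)>0$, and zero otherwise.

**A uniform information bound.** Fix $P$, and take $\delta_n\to0$ with $C_{\rho,\delta_n}(P)\to C_\rho(P)$. Put $T_n=T(\delta_n)$ and
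$$\eta_n(x)=\frac{\mathbb E_P[N_{T_n}(x)]+1}{\log T_n},\qquad x\notin S.$$
After passing to a subsequence, $\eta_n\to\eta$ with $\sum_{x\notin S}\eta(x)\Delta(x,P)\le c(P)$.

Let $Q\in\mathrm{Deceit}_{\delta_n}(P)$. Define $P'\in\mathcal M^X$ to equal $Q$ on $S$ and $P$ elsewhere; it need not belong to $\mathcal P$. Couple the rewards under $P$ and $P'$ round by round. The histories up to $T_n$ then differ with probability at most $T_n\kappa(\delta_n)\le1/T_n$. It follows that, uniformly in $Q$,
$$\mathbb E_{P'}[N_{T_n}(x)]\le\eta_n(x)\log T_n\quad(x\notin S),\qquad\mathbb P_{P'}[E_{T_n}]\ge1-o(1).$$
All arms of $S$ are suboptimal under $Q$, and $\delta_n\le\bar\rho(Q)$. Markov's inequality gives $\mathbb P_Q[E_{T_n}]\le2\log^2T_n/T_n$. Applying Lemma 1(4) to $P'$ and $Q$, we obtain
$$J(\eta_n,P,Q)\ge1-o(1)\qquad\text{uniformly in }Q\in\mathrm{Deceit}_{\delta_n}(P).\tag{11}$$

**Feasibility.** Fix $\gamma>0$ and put $\bar\eta=(1+\gamma)(\eta+\gamma)$. Suppose that $\bar\eta$ is infeasible for $C_{\rho,\delta_n}(P)$ infinitely often. Along a subsequence, there is then an approaching sequence $Q_n\to Q$ with $J_{\delta_n}(\bar\eta,P,Q_n)<1$. Lemma 1(2) gives $J(\bar\eta,P,Q)\le1$, so $I(P(x),Q(x))$ is finite for every $x\notin S$. Regularity now yields
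$$J(\eta_n,P,Q_n)\to J(\eta,P,Q)\le1/(1+\gamma),$$
which contradicts (11). Hence $C_\rho(P)\le\sum_{x\notin S}\bar\eta(x)\Delta(x,P)$. Letting $\gamma\to0$ gives $C_\rho(P)\le c(P)$. ∎

## Appendix F. Proof of Proposition 3

A distribution not supported on $\mathfrak R$ has infinite divergence from every $Q(x)$. By the definition of $\rho_0$, the last constraints of (4) therefore say that
$$V_y(\eta):=\min_{(M,Q)\in\mathcal Z_y}\sum_x\eta(x)I(M(x),Q(x))\ge1$$
for each nonempty $\mathcal Z_y$. For scalars $\eta>0$ and $m,q\ge0$, we have
$$\eta\big(m\log(m/q)-m+q\big)=\sup\{um-vq:\ \eta e^{u/\eta}\le\eta+v\}.$$
Sum this identity over rewards and arms. The function $\langle u,M\rangle-\langle v,Q\rangle$ is bilinear, both feasible sets are convex, and $\mathcal Z_y$ is compact. The minimax theorem of Sion (1958) gives
$$V_y(\eta)=\sup_{u,v}\ \min_{(M,Q)\in\mathcal Z_y}\langle u,M\rangle-\langle v,Q\rangle,$$
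where $(u,v)$ ranges over the solutions of the first constraint in (5). Thus (5) implies $V_y(\eta)\ge1$, and $V_y(\eta)>1$ implies that (5) has a solution. These are the two claimed inclusions. ∎
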